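\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbb I}
\newcommand{\err}{\mathrm{err}}
\newcommand{\RN}{\ensuremath{\mathsf{RandNet}}}

\title{Label-Free Partitions Attain the Noisy Margin in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many cells a partition built without labels needs in order to classify as well as the best margin rule. The benchmark is the noisy margin $\nu$, the least mass whose removal leaves the classes at distance $t$. Let $M$ be the $t$-packing number. For two classes the answer is exactly $M$, in every metric space: majority vote on the cells of a random greedy net has expected error at most $\nu$. For $L\ge3$ classes the worst-case answer lies between $M^{L-1-o(1)}$ and $M^{20L}$. For error $(1+\epsilon)\nu$ with arbitrarily many classes it is $M^{\Theta(\log(1/\epsilon))}$. It follows that the minimax label complexity of reaching error $(1+\epsilon)\nu$ with two classes is $\Theta(M/\epsilon^2)$, and that one batch of queries attains it. With many classes, a learner that uses labels to repair its partition needs only $O(M\epsilon^{-2}\log(1/\epsilon))$ queries. None of the bounds involves a dimension.
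\end{abstract}

\section{Introduction}

Many non-parametric active learners follow the same plan. They partition the space using unlabeled data, request a few labels in each cell, and predict by majority. The number of cells governs the label complexity. The partition is chosen before any label is seen, so it has to serve every possible labeling.

\citet{KSU} showed that this plan saves labels in general metric spaces, without distributional assumptions. Their benchmark is the \emph{noisy margin} $\nu(t)$: the smallest fraction of the examples whose removal leaves all differently labeled examples at distance at least $t$. A passive learner reaches sample error $\nu(t)$ by removing these examples and keeping a $t$-net of the rest \citep{GKN14,GKN17}. It uses at most $M(t)$ prototypes, where $M(t)$ is the packing number, but it reads all the labels. To do without them, \citet{KSU} take the Voronoi cells of a $t/2$-net, which have diameter at most $t$.

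Halving the scale multiplies the number of cells by a factor that can be exponential in the dimension, and is unbounded in general. The loss looks unavoidable, because a wider cell may hold two well-separated classes. We show that it can be avoided entirely for two classes, and we determine what replaces it for more.

\textbf{Our contributions}. Write $M=M(t)$ and $\nu=\nu(t)$. A label-free partition needs the following numbers of cells.
\begin{center}
\begin{tabular}{llll}
\toprule
Classes & Expected error & Cells & \\
\midrule
$2$ & $\nu$ & exactly $M$ & Theorem \ref{thm:two}\\
$L\ge3$ & $\nu$ & between $M^{L-1-o(1)}$ and $M^{20L}$ & Theorem \ref{thm:exact}\\
arbitrarily many & $(1+\epsilon)\nu$ & $M^{\Theta(\log(1/\epsilon))}$ & Theorem \ref{thm:approx}\\
\bottomrule
\end{tabular}
\end{center}
We then determine the label complexity of competing with $\nu$ in every metric space. With fewer than $M$ queries no finite ratio to $\nu$ is possible. With exactly $M$ queries the optimal ratio is $2$. With $n\ge M$ queries and two classes it is $1+\Theta(\sqrt{M/n})$. The same rate holds for any number of classes up to a logarithmic factor, although label-free partitions with $n$ cells cannot achieve it.

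\textbf{Our approach}. We build a $t$-net greedily in random order, and assign each point to the \emph{first} net point within distance $t$. A random example and its net point then form an exchangeable pair. Hence the harm that a noisy net point does to its cell can be charged to the cells in which noisy examples are ordinary members. For two classes this charge costs nothing. For more classes, we nest several nets to make the remaining harm small, and intersect independent nets to gain enough on the noisy examples to cancel it.

\textbf{Paper structure}. Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} states the results. Sections \ref{sec:two} and \ref{sec:many} construct the partitions, and Section \ref{sec:learn} constructs the learners. The lower bounds are proved in Sections \ref{sec:plower} and \ref{sec:alower}. Section \ref{sec:disc} lists what remains open.

\subsection{Related Work}

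The closest work is \citet{KSU}. At scale $t$ their learner has sample error at most $4\nu(t)$ with probability $1-\delta$. It uses $O(\mathcal N(t/2)\log(m/\delta))$ labels, where $m$ is the sample size and $\mathcal N(t/2)$ is the size of a $t/2$-net. Majority vote on label-free partitions also underlies cluster-based active learning \citep{DH,UWB} and the universally consistent rules of \citet{HKSW} and \citet{GW}. The passive multiclass learner of \citet{KW} approximates $\nu(t)$ within a factor of $2$ through vertex cover.

In the language of \citet{AHHM}, binary margin rules form a partial concept class of VC dimension $M$. For such classes \citet{Zou} gives the optimal passive agnostic sample complexity, and \citet{AHMW} give small approximating families of total classifiers. These results do not supply partitions or label savings. For total classes, \citet{Hanneke} bounds the label complexity of excess error $\xi$ at noise level $\nu$ by $O(d\nu^2/\xi^2)+\tilde O(d\min\{\mathfrak s,1/\xi\})$. Here $d$ is the VC dimension and $\mathfrak s$ is the star number of \citet{HY}. Both equal $M$ for margin rules, so an analogous bound would be quadratic in $M$ when $\xi=\epsilon\nu$ is small.

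Our random partition is the Pivot clustering of \citet{ACN}. Its symmetry drives their analysis, and also the proof by \citet{Veldt} that a random greedy independent set gives a $2$-approximate vertex cover. For monotone classification, \citet{Tao} obtains ratio $2$ by a related random-probing rule, and ratio $1+\epsilon$ with $\tilde O(w/\epsilon^2)$ labels on inputs of width $w$. Theorem \ref{thm:active}(a) is the metric counterpart of these factor-two results, and recalls the inequality of \citet{CH}. To our knowledge, the ratio-one guarantees and the lower bounds for partitions are new. Other borrowed ideas are credited where they are used.

\subsection{A Remark on Scales}

The final bounds of \citet{KSU} are written in terms of $\mathcal N(t)$, while their rule has $\mathcal N(t/2)$ prototypes. The two are comparable when the doubling dimension is constant, which is the regime of that paper. Outside this regime they are not.

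In a Euclidean cube, as $t\to0$, the ratio $\mathcal N(t/2)/M(t)$ is asymptotically at least the reciprocal of the optimal sphere-packing density, which is exponential in the dimension. On the unit sphere of a Hilbert space with $\sqrt2<t<2$, expanding $\|\sum_i x_i\|^2\ge0$ gives $M(t)\le t^2/(t^2-2)$. Yet a $t/2$-net of $m$ orthonormal vectors contains all $m$ of them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and Notation}

Let $(\X,\rho)$ be a separable metric space and let $\Y=[L]=\{1,\dots,L\}$, with $L\ge2$. Let $\D$ be a distribution on $\X\times\Y$ with marginal $\mu$ on $\X$. All sets are Borel. The error of a classifier is $\err(h,\D)=\P[h(X)\ne Y]$. We identify a labeled sample $S$ with its empirical distribution. An active learner sees the points of $S$ and may query their labels.

For a finite partition $\cP$ of $\X$, the error of majority vote is
\[
\err(\cP,\D)=\sum_{C\in\cP}\Bigl(\mu(C)-\max_y\D(C\times\{y\})\Bigr).
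\]
A \emph{label-free partition} is a random partition whose law depends on $\D$ only through $\mu$. It \emph{has $K$ cells} if every realization has at most $K$ cells. Sets of measure zero are ignored.

\subsection{Packings and the Noisy Margin}

Fix $t>0$. Two points are \emph{close} if their distance is less than $t$. A set is \emph{separated} if no two distinct points of it are close. Let $\alpha(A)$ be the largest size of a separated subset of $A$, and assume that $M=\alpha(\X)$ is finite. In statements about a fixed sample, one may take $\X$ to be the set of sample points.

A set $W\subseteq\X\times\Y$ is \emph{consistent} if close examples in $W$ always have the same label. The noisy margin is
\[
\nu=\nu(\D)=\inf\{1-\D(W): W\text{ is consistent}\}.
\]
For a sample this is the quantity $\nu(t)$ of \citet{KSU}. In a normed space, it is at most the adversarial risk of any classifier under perturbations of norm less than $t/2$.

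In every upper bound proof we fix a consistent set $W$, unknown to the algorithm, and put $\beta=1-\D(W)$. Examples in $W$ are \emph{clean} and the others are \emph{noisy}. We prove the bound with $\beta$ in place of $\nu$, and the claim follows by taking the infimum over $W$.

The triangle inequality is never used. Conversely, every finite graph is a closeness relation: take $t=2$, put adjacent vertices at distance $1$, and put other distinct vertices at distance $2$.

\section{Main Results}\label{sec:main}

Our basic procedure is \RN, listed as Algorithm \ref{alg:net}. Its pivots are separated, so it creates at most $M$ cells. On a sample of size $m$ it evaluates $O(mM)$ distances.

\begin{algorithm}[h]
\caption{$\RN(\mu)$}\label{alg:net}
\begin{algorithmic}
\STATE $A\leftarrow\X$
\WHILE{$\mu(A)>0$}
\STATE Draw a \emph{pivot} $p\sim\mu(\cdot\mid A)$.
\STATE Create the cell $C=\{x\in A:\rho(x,p)<t\}$ and set $A\leftarrow A\setminus C$.
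\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result; two classes]\label{thm:two}
Let $\cP$ be the output of $\RN(\mu)$. For every $\D$ with marginal $\mu$,
\[
\E\,\err(\cP,\D)\le\Bigl(2-\frac1{L-1}\Bigr)\nu .
\]
In particular, $\E\,\err(\cP,\D)\le\nu$ when $L=2$. If $\mu$ is uniform on $M$ separated points, no label-free partition with $M-1$ cells guarantees any finite multiple of $\nu$.
\end{theorem}

By K\"onig's theorem, the binary case has a graph-theoretic form. Every graph with independence number $M$ has a random partition into at most $M$ parts such that, for every $2$-coloring, the expected number of vertices in the minority of their part is at most the size of a maximum matching between the colors. A partition into cliques has this property too, but the number of cliques needed is not bounded by any function of $M$.

A third class changes the answer.

\begin{theorem}[Main result; $L$ classes]\label{thm:exact}
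Let $L\ge3$.
\begin{enumerate}
\item[(a)] For every $\mu$ there is a label-free partition $\cP$ with $M^{20L}$ cells such that $\E\,\err(\cP,\D)\le\nu$ for every $\D$ with marginal $\mu$. On a sample it is built from $O(LmM)$ distances.
\item[(b)] For every $\eta\in(0,1)$ there are finite spaces, with arbitrarily large $M$ and uniform $\mu$, in which every label-free partition with $M^{L-1-\eta}$ cells has $\E\,\err(\cP,\D)>\nu(\D)$ for some $\D$ with marginal $\mu$.
\end{enumerate}
\end{theorem}

If a small excess is allowed, the exponent can be bounded independently of $L$.

\begin{theorem}[Approximating the noisy margin]\label{thm:approx}
There are universal constants $c,c',\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] Every finitely supported $\mu$ has a deterministic partition $\cP$ with $M^{c'\log(1/\epsilon)}$ cells such that $\err(\cP,\D)\le(1+\epsilon)\nu$ for every $L$ and every $\D$ with marginal $\mu$.
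\item[(b)] For $L\ge2+1/\epsilon$ there are finite spaces, with arbitrarily large $M$ and uniform $\mu$, in which every label-free partition with $M^{c\log(1/\epsilon)}$ cells has $\E\,\err(\cP,\D)>\nu(\D)+\epsilon$ for some $\D$ with marginal $\mu$.
\end{enumerate}
\end{theorem}

We turn to label complexity. The next theorem holds for every sample, and the expectation is over the randomness of the learner only.

\begin{theorem}[Active learners]\label{thm:active}
For each integer $k\ge1$ there are active learners with the following guarantees on every labeled sample $S$, where $\nu=\nu(S)$.
\begin{enumerate}
\item[(a)] For any $L$: at most $M$ queries, and $\E\,\err(\hat h,S)\le2\nu$.
\item[(b)] For $L=2$: at most $kM$ queries, and $\E\,\err(\hat h,S)\le(1+4/\sqrt k)\,\nu$.
\item[(c)] For any $L$: $O(Mk^2\log(2k))$ queries, and $\E\,\err(\hat h,S)\le(1+15/k)\,\nu$.
\end{enumerate}
The learners in (a) and (b) use one batch of queries and time $O((|S|+k)M)$. The learner in (c) uses two batches.
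\end{theorem}

Apart from $M$, the query bounds depend on neither the sample nor $L$. Part (c) and Theorem \ref{thm:approx}(b) separate two kinds of multiclass learners. To reach $(1+\epsilon)\nu$, a learner that votes in every cell of a label-free partition may need $M^{\Omega(\log(1/\epsilon))}$ labels, whereas a number linear in $M$ suffices.

The binary guarantee extends to the prediction error without logarithmic factors.

\begin{theorem}[Prediction error]\label{thm:gen}
Let $L=2$ and $k\ge1$. Given a pool of $2m$ i.i.d.\ examples from $\D$, one batch of at most $kM$ queries yields $\hat h$ with
\[
\E\,\err(\hat h,\D)\le\Bigl(1+\frac4{\sqrt k}\Bigr)\nu+6\sqrt{\frac{\nu M}m}+\frac{2M}m .
\]
\end{theorem}

Once $k\ge\nu m/M$, the excess over $\nu$ is $O(\sqrt{\nu M/m}+M/m)$. This is the minimax rate of passive learning already on $M$ isolated points \citep[Chapter 14]{DGL}. Thus $\nu m+M$ labels achieve the rate of the fully labeled pool.

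\begin{theorem}[Active lower bound]\label{thm:alower}
Let $\X$ be any metric space with packing number $M$. Suppose that an active learner makes at most $n$ queries and satisfies $\E\,\err(\hat h,S)\le R\,\nu(S)$ for every binary-labeled sample $S$, where $R<\infty$. Then $n\ge M$ and $R\ge1+\sqrt{M/(32n)}$. If $n=M$, then $R\ge2$.
\end{theorem}

\section{Random Nets and Two Classes}\label{sec:two}

For the analysis, give each pivot a label by drawing it from $\D(\cdot\mid A\times\Y)$. This does not change the law of the partition. Let $Z=(X,Y)\sim\D$ be independent of the net, and let $Z'=(X',Y')$ be the labeled pivot of the cell containing $X$.

\begin{lemma}[Symmetry]\label{lem:sym}
The pairs $(Z,Z')$ and $(Z',Z)$ have the same law. Consequently $\P[Z'\notin W]=\beta$ and $\P[Y\ne Y']\le2\beta$.
\end{lemma}
\begin{proof}
Let $A_i$ be the set $A$ at the start of iteration $i$. Conditioning the $i$-th term on $A_i$ gives, for bounded $f$,
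\[
\E f(Z,Z')=\E\sum_i\frac1{\mu(A_i)}\iint f(z,z')\,\one[x,x'\in A_i,\ \rho(x,x')<t]\,d\D(z)\,d\D(z').
\]
The weight multiplying $f$ is symmetric in $z=(x,y)$ and $z'=(x',y')$. This proves the first claim, and hence the second. Since $X$ and $X'$ are close, $Y\ne Y'$ implies that $Z$ or $Z'$ is noisy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Majority vote is at least as accurate as any other labeling of the cells. Consider the following one. A cell with a clean pivot receives the label of its pivot. A cell with a noisy pivot receives one of the other $L-1$ labels, uniformly at random. The expected accuracy is
\[
\P[Z'\in W,\ Y=Y']+\frac1{L-1}\,\P[Z'\notin W,\ Y\ne Y'].
\]
Put $a=\P[Z'\in W,\ Y\ne Y']$, so that the first term is $1-\beta-a$. If $Z$ is clean and $Y\ne Y'$, then $Z'$ is noisy. By Lemma \ref{lem:sym},
\[
\beta\ \ge\ \P[Z'\notin W,\ Y\ne Y']\ \ge\ \P[Z\in W,\ Y\ne Y']\ =\ a .
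\]
The expected error is therefore at most $\beta+(1-\frac1{L-1})a\le(2-\frac1{L-1})\beta$.

On $M$ separated points, every deterministic labeling has $\nu=0$. A random partition with $M-1$ cells merges some pair with positive probability. It has positive expected error when that pair is labeled differently.
\end{proof}

Assigning points to the first close pivot is essential. Take $t=1$ on the real line. Put mass $(1-\tau)/4$ at each of $\pm0.5,\pm1.4$, labeled by sign, and mass $\tau$ at $0$. Then $\nu\le\tau$. With probability tending to $1/4$ as $\tau\to0$, the pivots are $\pm1.4$ and $0$. The Voronoi cell of $0$ then contains both $\pm0.5$, so the Voronoi partition has expected error at least $1/16-o(1)$.

\section{Partitions for Many Classes}\label{sec:many}

For a finite measure $Q$ on $\X\times\Y$, let $|Q|$ be its total mass, let $w_y(Q)$ be the mass of its clean examples with label $y$, and let $w(Q)=\sum_yw_y(Q)$. Define the \emph{leak} and the \emph{surplus} of $Q$ by
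\[
\lambda(Q)=w(Q)-\max_yw_y(Q),\qquad \sigma(Q)=\bigl(|Q|/L-w(Q)\bigr)_+ .
\]
Let $\Lambda(\cP)$ and $\Sigma(\cP)$ be the sums of $\lambda$ and $\sigma$ over the restrictions of $\D$ to the cells of $\cP$. Both $\lambda$ and $\sigma$ are positively homogeneous, $\lambda$ is concave, and $\sigma$ is convex. Hence refining a partition can only decrease $\Lambda$ and increase $\Sigma$.

The mass of the majority label of $Q$ is at least $w(Q)-\lambda(Q)$ and at least $|Q|/L$. It is therefore at least $w(Q)-\lambda(Q)+\sigma(Q)$. Summing over cells,
\begin{equation}\label{eq:dec}
\err(\cP,\D)\le\beta+\Lambda(\cP)-\Sigma(\cP).
\end{equation}
We also use the fact that the labels can be split into two groups whose clean masses $s\le s'$ satisfy
\begin{equation}\label{eq:split}
s\ge\lambda(Q)/2,\qquad s'\ge w(Q)/2 .
\end{equation}
Indeed, adding the labels one at a time to the lighter group keeps $s'-s\le\max_yw_y(Q)$.

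\subsection{Nested Nets}

Let $\cP_0=\{\X\}$. Obtain $\cP_{j+1}$ from $\cP_j$ by running \RN\ afresh inside each cell $C$, with the measure $\mu(\cdot\mid C)$. Then $\cP_j$ has $M^j$ cells.

\begin{lemma}\label{lem:nest}
For every $k\ge1$, $\E\,\Lambda(\cP_k)\le\beta/k$.
\end{lemma}
\begin{proof}
Let $Z'_j$ be the labeled pivot of the cell of $Z$ in $\cP_j$. Let $F_j$ be the event that $Z'_1,\dots,Z'_j$ are all noisy. Put $\ell_j=\P[F_j,\ Z\in W]$ and $b_j=\P[F_j,\ Z\notin W]$.

Condition on the first $j$ levels and on the cell $C\in\cP_j$ containing $X$. This determines whether $F_j$ holds, and $Z$ has law $\D(\cdot\mid C\times\Y)$. Lemma \ref{lem:sym}, applied inside $C$, gives
\[
\ell_{j+1}=\P[F_j,\ Z\in W,\ Z'_{j+1}\notin W]=\P[F_j,\ Z\notin W,\ Z'_{j+1}\in W]=b_j-b_{j+1}.
\]
The sequence $\ell_j$ is non-increasing, so $k\ell_k\le\ell_1+\dots+\ell_k\le b_0=\beta$. If one of the $k$ pivots defining a cell of $\cP_k$ is clean, all clean examples in the cell share its label, and the cell has no leak. Thus $\E\,\Lambda(\cP_k)\le\ell_k$.
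\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}(a)}

Let $\cR$ be the common refinement of $\cP_1$ and $16L-1$ further independent outputs of $\RN(\mu)$. Let $\cP$ be the common refinement of $\cR$ and $\cP_{4L+1}$. It has $M^{20L}$ cells, and each of the $20L$ rounds evaluates $O(mM)$ distances. By \eqref{eq:dec}, it suffices to show that $\E\,\Lambda(\cP)\le\E\,\Sigma(\cP)$.

Let $K_z$ be the law of the labeled pivot that $\RN(\mu)$ assigns to a fixed example $z$. Let $Q$ be $\D$ conditioned on the cell of $\cP_1$ containing $X$. Given the net and this cell, $Z$ has law $Q$ and $Z'$ is determined. By Lemma \ref{lem:sym}, for every $y$,
\begin{equation}\label{eq:cond}
\E[w_y(Q)\mid Z']=\P[Z\in W,\ Y=y\mid Z']=w_y(K_{Z'}).
\end{equation}
Recall also that $Z'$ has the same law as $Z$.

\emph{The leak.} Apply Lemma \ref{lem:nest} with $k=4L$ inside each cell of $\cP_1$, and use monotonicity under refinement. Then apply Jensen's inequality with \eqref{eq:cond}. This gives
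\begin{equation}\label{eq:leak}
\E\,\Lambda(\cP)\le\E\min\Bigl\{\lambda(Q),\frac1{4L}\Bigr\}\le\E\min\Bigl\{\lambda(K_Z),\frac1{4L}\Bigr\}.
\end{equation}

\emph{The surplus.} We bound it in two ways. First, Jensen's inequality gives
\[
\E\,\Sigma(\cP)\ge\E\,\Sigma(\cP_1)=\E\,\sigma(Q)\ge\E\,\sigma(K_Z).
\]
Second, suppose that two of the $16L$ pivots defining a cell of $\cR$ are clean and differently labeled. Then the cell contains no clean example, so its surplus is $1/L$ times its mass. A fixed $z$ lands in such a cell with probability $\pi(z)$, the probability that $16L$ independent draws from $K_z$ include two differently labeled clean examples. Hence $\E\,\Sigma(\cP)\ge\E\,\pi(Z)/L$. Averaging the two bounds,
\begin{equation}\label{eq:surplus}
\E\,\Sigma(\cP)\ge\E\Bigl[\frac{\sigma(K_Z)}2+\frac{\pi(Z)}{2L}\Bigr].
\end{equation}

\emph{Comparison.} We show that the integrand in \eqref{eq:surplus} dominates the last integrand in \eqref{eq:leak} at every $z$. If $w(K_z)\le1/(2L)$, then $\sigma(K_z)/2\ge1/(4L)$. Otherwise, split the labels for $K_z$ as in \eqref{eq:split}. Consider the event that the first $8L$ draws include a clean example of the heavier group and the last $8L$ include one of the lighter group. It shows that
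\[
\pi(z)\ge(1-e^{-8Ls'})(1-e^{-8Ls})\ge(1-e^{-2})(1-e^{-1})\min\{4L\lambda(K_z),1\}.
\]
The constant exceeds $1/2$, so $\pi(z)/(2L)\ge\min\{\lambda(K_z),1/(4L)\}$. \qed

\subsection{Proof of Theorem \ref{thm:approx}(a)}

We use an extremal argument in the style of \citet{EH}. Take $\X$ to be the support of $\mu$. If $M=1$, a single cell has no leak, so assume $M\ge2$. Write $\lambda(C)$ and $b(C)$ for the leak and the noisy mass of a set $C$. We construct cells with $\lambda(C)\le3\epsilon\,b(C)$. By \eqref{eq:dec} this suffices, after replacing $\epsilon$ by $\epsilon/3$.

\emph{Cores.} Let $r=\lceil\log_2(2+4/\epsilon)\rceil$. A \emph{core} of a nonempty set $A$ is a nonempty $C\subseteq A$ that maximizes $\mu(C)/\alpha(C)^r$. Comparing $C$ with $A$ gives $\mu(C)\ge\mu(A)/M^r$. We claim that
\begin{equation}\label{eq:core}
\lambda(C)\le\epsilon\,b(C).
\end{equation}
Apply \eqref{eq:split} to $\D$ conditioned on $C$. Let $U$ and $U'$ be the sets of points of $C$ that carry clean examples of the two groups. No point of $U$ is close to a point of $U'$, so $\alpha(U)+\alpha(U')\le\alpha(C)$. By maximality, $s\le\mu(U)/\mu(C)\le(\alpha(U)/\alpha(C))^r$, and similarly for $s'$. Thus $s^{1/r}+(s')^{1/r}\le1$. In particular $s^{1/r}\le1/2$ and $s'\le1-s^{1/r}$. Therefore
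\[
\frac{b(C)}{\mu(C)}=1-s-s'\ge s^{1/r}-s\ge(2^{r-1}-1)s\ge\frac{2s}\epsilon\ge\frac{\lambda(C)}{\epsilon\,\mu(C)} .
\]

\emph{Phases.} Start with $A=\X$. In one phase, remove cores $C_1,C_2,\dots$ from $A$, each a core of what remains, until the remainder $A'$ satisfies $\mu(A')\le\epsilon\mu(C_1)/M$. This takes at most $\lceil M^r\ln(M^{r+1}/\epsilon)\rceil$ cores. Let $E$ consist of the points of $A'$ that are close to at least a $1/M$ fraction of the mass of $C_1$. Output the cells $C_1\cup E,C_2,C_3,\dots$, and start the next phase on $A'\setminus E$ if it is nonempty.

A separated subset of $A'\setminus E$ has at most $M$ points, so some point of $C_1$ is close to none of them. Hence $\alpha(A'\setminus E)<\alpha(A)$, and there are at most $M$ phases. The total number of cells is $M^{O(r)}$.

It remains to bound the leak of $C_1\cup E$. Let $y$ be the heaviest clean label in $C_1$. If all clean examples in $E$ have label $y$, adding $E$ adds no leak. Otherwise, at least a $1/M$ fraction of $C_1$ is close to a clean example of another label, so $b(C_1)+\lambda(C_1)\ge\mu(C_1)/M$. By \eqref{eq:core}, $\mu(E)\le\epsilon(1+\epsilon)b(C_1)$. Hence $\lambda(C_1\cup E)\le\lambda(C_1)+\mu(E)\le3\epsilon\,b(C_1)$. \qed

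\section{From Partitions to Active Learners}\label{sec:learn}

\subsection{Voting in the Cells}

\begin{lemma}\label{lem:vote}
Let $p$ be a distribution on $\Y$, let $u=1-\max_yp_y$, and let $\hat y$ be a most frequent label among $k$ independent draws from $p$. Then $\E[1-p_{\hat y}]\le(1+4/\sqrt k)\,u$.
\end{lemma}
\begin{proof}
Let $\hat p$ be the empirical distribution and $\Delta=\max_yp_y-p_{\hat y}$. Since $\hat y$ maximizes $\hat p$, we have $\Delta\le\sqrt2\,\|\hat p-p\|_2$. Thus $\E\Delta^2\le2(1-\|p\|_2^2)/k\le4u/k$. If $u\ge1/4$, then $\E\Delta\le2\sqrt{u/k}\le4u/\sqrt k$.

If $u<1/4$, a nonzero $\Delta$ exceeds $1/2$, so $\E\Delta\le8u/k$. A nonzero $\Delta$ also requires at least half of the draws to miss the best label, so $\E\Delta\le2u$ by Markov's inequality. The geometric mean of these two bounds is $4u/\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $A$ be a set of examples. Scan $n$ independent draws from a distribution $Q$, and keep each draw that lies in $A$ and is not close to an earlier kept draw. The expected $Q$-mass of the examples of $A$ that are close to no kept draw is at most $M/n$.
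\end{lemma}
\begin{proof}
The expected uncovered mass after $j$ draws is the probability that draw $j+1$ is kept. These probabilities are non-increasing in $j$, and their sum is at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:active}(a) and (b)]
Run \RN\ on $S$, drawing the pivots from the remaining sample examples. For (a), query the pivots and give each cell the label of its pivot. The bound is Lemma \ref{lem:sym}. For (b), query $k$ examples drawn uniformly with replacement from each cell, and take the majority. The bound follows from Lemma \ref{lem:vote} and Theorem \ref{thm:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Scanning an infinite i.i.d.\ sequence as in Lemma \ref{lem:cover} generates the pivots of a partition $\cP$ with the law of $\RN(\mu)$. The learner scans only the first $m$ pool points. It thereby obtains an initial list of the cells of $\cP$, which misses expected mass at most $M/m$. It labels each listed cell $C$ by the majority of the first $\min(k,n_C)$ examples of the second half of the pool that fall in $C$, where $n_C$ is the number of such examples. It predicts arbitrarily if $n_C=0$, and outside the listed cells.

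At a cost of $M/m$, we may analyze the rule that treats all cells of $\cP$ in this way. Condition on $\cP$, and let $u_C$ be the conditional error of the majority label in $C$. Cells with $n_C=0$ contribute at most $\sum_C\mu(C)(1-\mu(C))^m\le M/m$.

Given $n_C\ge1$, Lemma \ref{lem:vote} bounds the expected conditional error in $C$ by $u_C(1+4/\sqrt k+4/\sqrt{n_C})$. We use the binomial inequality
\begin{equation}\label{eq:bin}
\E\frac1{1+N}\le\frac1{n\theta}\qquad\text{for }N\sim\mathrm{Bin}(n,\theta).
\end{equation}
It gives $\E\bigl[n_C^{-1/2}\one[n_C\ge1]\bigr]\le\sqrt{2/(m\mu(C))}$. The terms involving $n_C$ therefore contribute at most
\[
4\sqrt{2/m}\sum_Cu_C\sqrt{\mu(C)}\le6\sqrt{M\,\err(\cP,\D)/m},
\]
by $u_C\le\sqrt{u_C}$ and the Cauchy--Schwarz inequality. Now take expectations over $\cP$, using Jensen's inequality and Theorem \ref{thm:two}.
\end{proof}

\subsection{Repairing the Partition: Proof of Theorem \ref{thm:active}(c)}

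The learner starts from the rule of part (a) and patches it with balls. It selects the patches by importance sampling, using a logarithmic criterion similar to that of \citet{Catoni}. Here $\D$ is the empirical distribution of $S$, and $n=M\lceil k^2\ln(8k)\rceil$.

\emph{First batch.} Run \RN\ to obtain cells $C_i$ with masses $\mu_i$. Query the pivots, and let $h_0$ be the rule of part (a). Query $k$ independent uniform examples in each $C_i$, and let $N_i$ count those that $h_0$ misclassifies. Call $C_i$ \emph{active} if $N_i\ge1$, and put $T=\sum_i\mu_iN_i$. If $T=0$, output $h_0$.

\emph{Second batch.} Let $Q$ have density $N_i/T$ with respect to $\D$ on $C_i$. Draw and query two independent sequences $S_1,S_2\sim Q^n$. Given a subsequence $I$ of $S_1$ of length at most $M$ and a set $J$ of active cells, define $h_{I,J}$ as follows. If $x$ lies in a cell of $J$ and is close to an element of $I$, predict the label of the first such element. Otherwise predict $h_0(x)$. These rules form a class $\cH$ with
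\[
\ln|\cH|\le M\ln(2en/M)\le3M\ln(8k).
\]
For $x$ in an active cell $C_i$, put
\[
\xi_h(x,y)=\frac{\one[h(x)=y]-\one[h_0(x)=y]}{2N_i}\in[-\tfrac12,\tfrac12].
\]
Output a rule $\hat h\in\cH$ that maximizes $\Phi(h)=\sum_{z\in S_2}\ln(1+\xi_h(z))$.

\emph{An oracle inequality.} Condition on everything except $S_2$. For each $h$ we have $\E e^{\Phi(h)}=(1+\E_Q\xi_h)^n\le e^{n\E_Q\xi_h}$. Hence $\E\max_h(\Phi(h)-n\E_Q\xi_h)\le\ln|\cH|$. Also $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. Since $\Phi(\hat h)\ge\Phi(h)$, every fixed $h\in\cH$ satisfies
\[
\E[\E_Q\xi_{\hat h}]\ge\E_Q\xi_h-\E_Q\xi_h^2-3/k^2 .
\]
All rules in $\cH$ agree with $h_0$ on inactive cells, so $2T\,\E_Q\xi_h=\err(h_0,S)-\err(h,S)$. Let $g_i$ be the mass in $C_i$ on which $h$ is right and $h_0$ is wrong, and let $f_i$ be the mass on which the reverse holds. Multiplying by $2T$ gives
\begin{equation}\label{eq:oracle}
\E\,\err(\hat h,S)\le\err(h,S)+\sum_{i\text{ active}}\frac{g_i+f_i}{2N_i}+\frac{6T}{k^2}.
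\end{equation}

\emph{A comparator.} Let $A$ be the set of clean examples misclassified by $h_0$. Let $a_i$ be its mass in $C_i$, and let $b_i$ be the noisy mass in $C_i$. Obtain $I$ from $S_1$ as in Lemma \ref{lem:cover}, and let $a'_i$ be the mass of $A$ in $C_i$ that is close to no element of $I$. The density of $Q$ is at least $1/T$ on active cells. So, given the first batch,
\[
\E\sum_{i\text{ active}}a'_i\le TM/n\le T/(2k^2).
\]
Let $J$ consist of the active cells in which patching with $I$ would spoil mass at most $a_i$, and take $h=h_{I,J}$. All elements of $I$ are clean, so patching spoils only noisy examples. We bound the contribution of $C_i$ to the first two terms on the right of \eqref{eq:oracle}.
\begin{itemize}
\item Suppose $C_i\in J$, and let $r_i$ be the noisy mass in $C_i$ that $h$ classifies correctly. The error is $a'_i+b_i-r_i$, while $g_i\le a_i+r_i$ and $f_i\le a_i$. The contribution is at most $b_i+a'_i+a_i/N_i$.
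\item Suppose $C_i$ is active and not in $J$. Then $h=h_0$ on $C_i$, and $h_0$ is correct on noisy mass greater than $a_i$. The contribution is at most $b_i$.
\item Suppose $C_i$ is inactive. The contribution is at most $b_i+a_i$.
\end{itemize}
Thus, given the first batch, and also when $T=0$,
\[
\E\,\err(\hat h,S)\le\beta+\sum_i\frac{2a_i}{1+N_i}+\frac{13\,T}{2k^2}.
\]

\emph{Averaging.} Let $\theta_i$ be the conditional error of $h_0$ in $C_i$, so that $N_i\sim\mathrm{Bin}(k,\theta_i)$. We have $a_i\le\mu_i\theta_i$, and $a_i=0$ when the pivot of $C_i$ is clean. By \eqref{eq:bin} and Lemma \ref{lem:sym}, the sum has expectation at most $(2/k)\P[Z'\notin W]=2\beta/k$. Finally $\E T=k\,\P[Y\ne Y']\le2k\beta$. The total is at most $(1+15/k)\beta$. \qed

\section{Lower Bounds for Label-Free Partitions}\label{sec:plower}

Each proof gives a finite family of distributions with a common uniform marginal, such that every fixed partition with few cells fails on average over the family. A random partition then fails in expectation on some member of the family.

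\subsection{Proof of Theorem \ref{thm:exact}(b)}

We hide a small clean block behind a large noisy region. A partition with few cells misses the block, and it can make up for this only through cells that consist mostly of noise. The following standard exponential-moment estimate limits the number of noisy regions that one cell can exploit.

\begin{lemma}\label{lem:heavy}
Let $\theta\in(0,1)$, and let $(B_j)_{j\in J}$ be finitely many sets with $\mu(\bigcap_{j\in I}B_j)\le2\theta^{|I|}$ for all $I\subseteq J$. For every $C$ of positive mass,
\[
\ln(1/\theta)\sum_{j\in J}\mu(B_j\mid C)\le\ln(1/\mu(C))+(|J|+1)\ln2 .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the exponential of the left side is at most
\[
\E\Bigl[\prod_{j\in J}\theta^{-\one[X\in B_j]}\Bigm|X\in C\Bigr]\le\frac1{\mu(C)}\E\prod_{j\in J}\Bigl(1+\frac{\one[X\in B_j]}\theta\Bigr)\le\frac{2^{|J|+1}}{\mu(C)}.\qedhere
\]
\end{proof}

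\textbf{(i) The space.} Fix $L$ and $\eta$, and let $n\to\infty$. Put
\[
d=4L,\quad p=n^{-1/(2d)},\quad d'=\lceil\ln n\rceil,\quad q=1/\ln n,\quad r=\lceil q^{-d'}\rceil .
\]
Let $\X$ be the union of disjoint blocks $T_1,\dots,T_n$ of size $r$. Draw a random graph $G$ on $[n]$ with edge probability $p$. Independently, mark each pair $(x,j)\in\X\times[n]$ with probability $q$. Let $B_j$ be the set of points $x$ such that $(x,j)$ is marked and the block of $x$ is adjacent to $j$ in $G$. Note that $B_j\cap T_j=\emptyset$. Declare $x\in T_i$ and $x'\in T_j$ close if $i=j$, or if both $x\in B_j$ and $x'\in B_i$.

With probability tending to one, the following hold.
\begin{enumerate}
\item[(P1)] $\mu(\bigcap_{j\in J}B_j)\le2p^{|J|}$ whenever $|J|\le d$.
\item[(P2)] $\mu(\bigcap_{j\in J}B_j)\le2q^{|J|}$ whenever $|J|\le d'$.
\item[(P3)] $1/(3p)\le M\le p^{-1}(\ln n)^{O(1)}$.
\end{enumerate}
For (P1), the number of common neighbors of $J$ in $G$ is dominated by a binomial variable with mean $np^{|J|}\ge\sqrt n$. For (P2), the number of points marked for all $j\in J$ is binomial with mean $nrq^{|J|}\ge n$. Chernoff's inequality and a union bound over $J$ give both properties.

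For (P3), a separated set has at most one point in each block. Among fixed points from distinct blocks, the pairs are close independently, each with probability $pq^2$. A separated set of size $a$ thus exists with probability at most $(nr)^ae^{-pq^2a(a-1)/2}$. This tends to zero for $a=\lceil3\ln(nr)/(pq^2)\rceil+1$. In the other direction, (P1) shows that each point is close to mass at most $1/n+2p\le3p$. So a maximal separated set has at least $1/(3p)$ points. Fix a space with all three properties.

\textbf{(ii) The distributions.} Under $\D_j$, the points of $T_j$ have label $2$, the points of $B_j$ have a uniform label from $\{2,\dots,L\}$, and all other points have label $1$. Removing $B_j$ leaves a consistent set, so $\nu(\D_j)\le\mu(B_j)$. The constant rule $1$ has error $\mu(B_j)+1/n$.

For a cell $C$, write $\phi_j=\mu(B_j\mid C)$ and $\zeta_j=\mu(T_j\mid C)$. In $C$, majority vote improves on the constant rule by
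\[
g_j(C)=\mu(C)\Bigl(2\zeta_j+\frac L{L-1}\phi_j-1\Bigr)_+\le\mu(C).
\]
Hence
\begin{equation}\label{eq:gain}
\sum_{j=1}^n\bigl(\err(\cP,\D_j)-\nu(\D_j)\bigr)\ge1-\sum_{C\in\cP}\sum_{j=1}^ng_j(C).
\end{equation}
Let $\cP$ have $K\le M^{L-1-\eta}$ cells. By (P3), $K\le p^{-(L-1-\eta/2)}\le n^{1/8}$ for large $n$. We show that the double sum in \eqref{eq:gain} is less than $1$.

\textbf{(iii) Bounding the gain.} Call $j$ \emph{heavy} for $C$ if $\phi_j>1/2$. We distinguish three sizes of cells, always for large $n$.

If $\mu(C)\le n^{-2}$, then $\sum_jg_j(C)\le1/n$.

If $n^{-2}<\mu(C)\le n^{-1/6}$, then fewer than $d'$ indices are heavy. Otherwise Lemma \ref{lem:heavy} and (P2) would give $\frac{d'}2\ln\ln n\le2\ln n+(d'+1)\ln2$, which is false. An index that is not heavy has $g_j(C)\le2\mu(C)\zeta_j$, and $\sum_j\zeta_j=1$. So $\sum_jg_j(C)\le(d'+2)n^{-1/6}$. Since $K\le n^{1/8}$, the cells of these first two sizes contribute $o(1)$ in total.

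If $\mu(C)>n^{-1/6}$, then fewer than $d$ indices are heavy. Otherwise Lemma \ref{lem:heavy} and (P1) would give $\frac14\ln n\le\frac16\ln n+(d+1)\ln2$. Moreover $\zeta_j\le n^{-5/6}$. As $L\ge3$, an index that is not heavy has $g_j(C)=0$. A heavy index has $g_j(C)\le\mu(C)(2\zeta_j+\phi_j/(L-1))$. Applying Lemma \ref{lem:heavy} to the set of heavy indices gives, uniformly in $C$,
\[
\sum_jg_j(C)\le\mu(C)\Bigl(\frac{\ln(1/\mu(C))}{(L-1)\ln(1/p)}+o(1)\Bigr).
\]
The entropy of $\cP$ is at most $\ln K$. The double sum in \eqref{eq:gain} is therefore at most $\frac{L-1-\eta/2}{L-1}+o(1)<1$. \qed

\subsection{Proof of Theorem \ref{thm:approx}(b)}

We take powers of a graph with small vector chromatic number and small independent sets, a combination familiar from \citet{KMS}. Let $D$ be a multiple of $8$ and let $V=\{-1,1\}^D$. Call $a,b\in V$ \emph{opposed} if they differ in exactly $3D/4$ positions. We use the following case of the forbidden-distance theorem of \citet{FR}: there is a universal $\gamma>0$ such that, for all large $D$ divisible by $8$, every subset of $V$ without an opposed pair has size at most $2^{(1-\gamma)D}$.

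\textbf{(i) The space.} Let $D$ be the largest multiple of $8$ with $4^{-D}\ge4\epsilon$. Let $\X=V^\ell$, where $\ell$ is arbitrary. Two points are close unless they are opposed in at least one of the $\ell$ coordinates. Using one opposed pair in every coordinate shows that $M\ge2^\ell$.

To bound $M$ from above we follow \citet{Lovasz}. The unit vectors $u_a=\sqrt{2/3}\,(a/\sqrt D,\,1/\sqrt2)$ have last entry $1/\sqrt3$, and $u_a\perp u_b$ when $a$ and $b$ are opposed. So the vectors $u_{x_1}\otimes\dots\otimes u_{x_\ell}$ of the points $x$ in a separated set are orthonormal, and each has last entry $3^{-\ell/2}$. Bessel's inequality gives $M\le3^\ell$.

\textbf{(ii) The distributions.} Choose a coordinate $i$ and an opposed pair $\{a,b\}$. Give $x$ label $1$ if $x_i=a$, label $2$ if $x_i=b$, and a uniform label from $\{3,\dots,L\}$ otherwise. The examples with labels $1$ and $2$ form a consistent set, so $\nu\le1-2^{1-D}$.

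Let $\pi_{C,i}$ be the law of $X_i$ given $X\in C$. The accuracy of majority vote in $C$ is at most $\max\{\pi_{C,i}(a),\pi_{C,i}(b)\}+\epsilon$. Writing the maximum as the sum minus the minimum gives
\begin{equation}\label{eq:min}
\err(\cP,\D)-\nu(\D)\ge\sum_C\mu(C)\min\{\pi_{C,i}(a),\pi_{C,i}(b)\}-\epsilon .
\end{equation}

\textbf{(iii) An entropy bound.} For a distribution $\pi$ on $V$, order $V$ by increasing probability. Let $I_\pi$ be the set of elements that are opposed to no later element. Every other element is the earlier member of some opposed pair, so
\[
\sum_{\{a,b\}\text{ opposed}}\min\{\pi(a),\pi(b)\}\ge1-\pi(I_\pi).
\]
The set $I_\pi$ has no opposed pair. Conditioning on membership in $I_\pi$ therefore bounds the entropy of $\pi$, in bits, by $1+D-\gamma D\,\pi(I_\pi)$.

If $\cP$ has $K$ cells, subadditivity of entropy gives $\sum_i\sum_C\mu(C)H(\pi_{C,i})\ge\ell D-\log_2K$. So the average of $\pi(I_\pi)$ for $\pi=\pi_{C,i}$, with $i$ uniform and $C$ weighted by mass, is at most $(1+\ell^{-1}\log_2K)/(\gamma D)$. Recall that $M\le3^\ell$ and $D=\Theta(\log(1/\epsilon))$. If $K\le M^{c\log(1/\epsilon)}$ and $c,\epsilon_0$ are small enough, this average is at most $1/2$.

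There are at most $4^D/2$ opposed pairs. Hence the average of \eqref{eq:min} over $i$ and $\{a,b\}$ is at least $4^{-D}-\epsilon\ge3\epsilon$. \qed

\section{Active Learning Lower Bound}\label{sec:alower}

The rate in Theorem \ref{thm:alower} comes from the usual testing argument \citep{Kaariainen,BDL,Tao}. We include it for completeness.

\begin{proof}[Proof of Theorem \ref{thm:alower}]
Let the sample consist of $r\ge n$ copies of each of $M$ separated points $x_1,\dots,x_M$. Draw uniform binary labels $s_1,\dots,s_M$. Each copy of $x_j$ receives label $s_j$, flipped independently with probability $\theta$. Removing the flipped copies shows that $\E\nu\le\theta$, so the expected error of the learner is at most $R\theta$. We may assume that no copy is queried twice.

For $\theta=0$ the error must vanish almost surely. So, for every $s$, the learner almost surely queries a copy of every $x_j$ and outputs the observed labels. Thus $n\ge M$.

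If $n=M$, a noise-free run never queries the same $x_j$ twice. Any answers at distinct points agree with some noise-free labeling. By induction on the queries, for every $\theta$ the learner queries each $x_j$ once and outputs the observed label. Its expected error tends to $2\theta(1-\theta)$ as $r\to\infty$. Letting $\theta\to0$ gives $R\ge2$.

In general, take $\theta=1/2-\gamma$ with $\gamma=\sqrt{M/(32n)}\le1/4$. Given $s$, let $n_j$ be the expected number of queries at $x_j$. The Kullback--Leibler divergence between the transcripts under $s$ and under $s$ with $s_j$ flipped is at most $16\gamma^2n_j$. By the inequalities of Pinsker and Jensen, their total variation distance, averaged over $s$ and $j$, is at most $\sqrt{8\gamma^2n/M}=1/2$. Hence $\hat h(x_j)\ne s_j$ with average probability at least $1/4$. Counting only unqueried copies, the expected error is at least $\theta+\gamma/2-n/(rM)$. Letting $r\to\infty$ gives $R\ge1+\gamma$.
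\end{proof}

\section{Discussion}\label{sec:disc}

For two classes, nothing is lost in the worst case by choosing the partition before seeing any labels. A random net matches the noisy margin with the same bound on the number of prototypes as the passive learner that reads every label. For three or more classes this is false, and a learner of near-optimal label complexity cannot simply vote in each cell of a label-free partition.

The guarantees for random nets hold in expectation, and we have not determined the optimal dependence on a confidence parameter. They are also stated at a fixed scale. For a given budget and ratio, choosing the scale requires no labels: $\nu(t)$ is non-decreasing in $t$, so the smallest affordable scale gives the best bound.

Three gaps remain. First, the exponent in Theorem \ref{thm:exact} is known only up to a constant factor. We conjecture that it is $L-1$, which agrees with Theorem \ref{thm:two}. Second, the partition of Theorem \ref{thm:approx}(a) is found by exhaustive search. The efficient construction of Lemma \ref{lem:nest} reaches the same ratio with $M^{\lceil1/\epsilon\rceil}$ cells. Third, the learner of Theorem \ref{thm:active}(c) searches a class of size exponential in $M$, and its label complexity exceeds the lower bound by a factor of $\log(1/\epsilon)$.

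\end{document}
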